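# Partitioning Nominal Attributes: A Condition for Partitions of Every Rank, and an O(n log n) Search for Two Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nominal attribute with $n$ values is to be split into $L$ branches of a $k$-class decision tree. Coppersmith, Hong and Hosking showed that under a strictly concave impurity measure a best split is described by $L$ vectors: each value goes to the branch whose vector gives it the lowest score. We extend this condition to every split. Suppose that the values have distinct class probability vectors and that exactly $m$ partitions are better than $\Pi$. Then the likelihood of $\Pi$ under the randomized form of the rule has supremum at least $1/(1+4nLm)$. The case $m=0$ is the earlier condition. For fixed $k$ and $L$, the same argument lets us approximately count and sample the partitions below any impurity threshold. The number of real-arithmetic operations is polynomial in $n$ and independent of the class frequencies.

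For two classes, or more generally for collinear class probability vectors, we also prove an interlacing property of the optimal impurities. It gives an exact search that takes $O(n\log n)$ operations for every $L$ and every concave measure. After sorting, the search needs $O(n\log L)$ operations, or an expected $O(n\log\log(L+2))$ with randomization.

**Keywords:** decision tree, impurity, optimal splitting, approximate counting, Monge array

## 1. Introduction

To branch on a nominal attribute, a tree-growing program groups the attribute's values into bins and compares the groupings by their class impurity. There are exponentially many groupings, so it is important to know what the good ones look like.

Let $A$ be the set of $n$ values, and let $2\le L\le n$. Value $\alpha$ has a nonzero vector $\mathbf n^\alpha\in\mathbb R^k_{\ge0}$ of class frequencies. Dividing it by the sum of its entries gives its *class probability vector* $\mathbf p^\alpha$. A *partition* is a map $\Pi:A\to\{1,\dots,L\}$, so bins are labelled and may be empty. The frequencies of its bins and its *total impurity* are

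$$\mathbf N^\ell=\sum_{\Pi(\alpha)=\ell}\mathbf n^\alpha,\qquad F(\Pi)=\sum_{\ell=1}^L I(\mathbf N^\ell),$$

where $I$ is a frequency-weighted measure such as the Gini index or entropy. The class probability vector of a nonempty bin is its *centroid*.

Coppersmith et al. (1999, Theorem 1) considered strictly concave measures and attributes with at least $L$ distinct points $\mathbf p^\alpha$. They proved that every optimal partition admits vectors $\mathbf v^1,\dots,\mathbf v^L$ with

$$\Pi(\alpha)=\ell\iff \mathbf v^\ell\cdot\mathbf n^\alpha<\mathbf v^j\cdot\mathbf n^\alpha\quad\text{for all }j\ne\ell. \tag{1}$$

They left open whether this condition leads to a simpler search.

Condition (1) says nothing about a partition that is good without being best. Such partitions matter when one asks how many splits rival a given one, or draws a split at random with a preference for low impurity. Our main theorem is a quantitative form of (1) that applies to them all. We then settle the order of complexity of the exact search for two classes.

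Running times count arithmetic operations and comparisons on real numbers, and an evaluation of $I$ counts as one operation. Randomized algorithms may draw uniform random numbers. Section 3 also uses exponentials.

Section 2 proves the extended condition, and Section 3 applies it to counting and sampling. Section 4 reviews earlier work and introduces the two-class problem, which is solved in Section 5. Examples and conclusions follow in Sections 6 and 7.

## 2. A necessary condition for a partition of any rank

**Definition 1.** A *concave impurity measure* is a real concave function $i$ on the simplex of class probability vectors. Its frequency-weighted form is $I(\mathbf n)=N\,i(\mathbf n/N)$, where $N$ is the sum of the entries of $\mathbf n$, with $I(\mathbf 0)=0$.

The function $I$ is positively homogeneous and superadditive, so splitting a bin never increases the total impurity. We assume strict concavity only where stated, and we never assume differentiability.

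For a list of vectors $V=(\mathbf v^1,\dots,\mathbf v^L)$, define

$$V(\Pi)=\sum_\alpha \mathbf v^{\Pi(\alpha)}\cdot\mathbf n^\alpha,\qquad
P_V(\Pi)=\prod_\alpha\frac{\exp(-\mathbf v^{\Pi(\alpha)}\cdot\mathbf n^\alpha)}{\sum_j\exp(-\mathbf v^j\cdot\mathbf n^\alpha)}.$$

Under the distribution $P_V$ the values choose their bins independently, and $P_V(\Pi)$ is proportional to $e^{-V(\Pi)}$.

**Definition 2.** The *likelihood* of a partition is $\Lambda(\Pi)=\sup_V P_V(\Pi)$.

The likelihood does not depend on the impurity measure. Condition (1) is equivalent to $\Lambda(\Pi)=1$. Indeed, if $V$ satisfies (1), then $P_{\tau V}(\Pi)\to1$ as $\tau\to\infty$. Conversely, if $P_V(\Pi)>1/2$, then every factor exceeds $1/2$, and (1) follows.

The next lemma supplies a substitute for the gradient of $I$, which need not exist.

**Lemma 1.** *For every partition $\Pi$ there is a list $V$ such that*

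$$V(\Pi)=F(\Pi),\qquad V(\Pi')\ge F(\Pi')\quad\text{for all }\Pi'. \tag{2}$$

*If $i$ is strictly concave, $V$ can be chosen so that in addition:*

(i) *bins of $\Pi$ with equal centroids have equal vectors;*

(ii) *if $\mathbf q$ is the centroid of a nonempty subset of $A$, then $\mathbf v^\ell\cdot\mathbf q\ge i(\mathbf q)$, with equality exactly when bin $\ell$ of $\Pi$ has centroid $\mathbf q$.*

**Proof:** Let $\mathcal C$ be the finite set of centroids of nonempty subsets of $A$. For $\mathbf p\in\mathcal C$ consider the linear program

$$\max\Big\{\sum_{\mathbf q\in\mathcal C}\theta_{\mathbf q}\,i(\mathbf q):\ \sum_{\mathbf q}\theta_{\mathbf q}\mathbf q=\mathbf p,\ \theta\ge0\Big\}.$$

The constraints force $\sum\theta_{\mathbf q}=1$. By concavity, unit mass at $\mathbf p$ is optimal. Duality gives $\mathbf v$ with $\mathbf v\cdot\mathbf p=i(\mathbf p)$ and $\mathbf v\cdot\mathbf q\ge i(\mathbf q)$ on $\mathcal C$. Under strict concavity the primal optimum is unique, so strict complementarity lets us make these inequalities strict for $\mathbf q\ne\mathbf p$.

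Give this vector to each bin with centroid $\mathbf p$. Give each empty bin a vector with $\mathbf v\cdot\mathbf q>i(\mathbf q)$ throughout $\mathcal C$. Multiplying by bin sizes and summing gives (2). □

**Theorem 1.** *Let $i$ be strictly concave and let $\Pi$ be any partition. Assume either that the points $\mathbf p^\alpha$ are distinct, or that no two bins of $\Pi$ have the same centroid. If exactly $m$ partitions have smaller total impurity than $\Pi$, then*

$$\Lambda(\Pi)\ \ge\ \frac1{1+4nLm}.$$

**Proof:** We first prove an estimate for linear scores.

**Lemma 2.** *Let $V$ be any list of $L$ vectors and $\Pi$ any partition. Suppose that a set $\mathcal S$ contains every partition minimizing $V$, and every $\Pi'$ with $V(\Pi')<V(\Pi)$. Then $\Lambda(\Pi)\ge1/(4nL|\mathcal S|)$.*

**Proof:** If $\mathcal S$ contains at least half of all partitions, the uniform distribution gives $\Lambda(\Pi)\ge L^{-n}\ge1/(2|\mathcal S|)$.

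Otherwise $P_{\tau V}(\mathcal S)$ is below $1/2$ at $\tau=0$ and tends to $1$ as $\tau\to\infty$. Choose $\tau>0$ at which it equals $1/2$, and draw $X,Y$ independently from $P_{\tau V}$. Order the attribute values, and let $X^j$ agree with $Y$ on the first $j$ of them and with $X$ on the rest. Each $X^j$ has distribution $P_{\tau V}$.

With probability $1/4$ we have $X^0\in\mathcal S$ and $X^n\notin\mathcal S$. Hence for some $j$,

$$\Pr(X^{j-1}\in\mathcal S,\ X^j\notin\mathcal S)\ge\frac1{4n}.$$

On this event $X^j$ lies outside $\mathcal S$ and differs from a member of $\mathcal S$ only at value $j$. There are at most $L|\mathcal S|$ such partitions. Each has score at least $V(\Pi)$, and therefore probability at most $P_{\tau V}(\Pi)$. Thus $1/(4n)\le L|\mathcal S|\,P_{\tau V}(\Pi)$, which proves Lemma 2.

To prove the theorem, take $V$ from Lemma 1 and put $\mathcal S=\{\Pi':V(\Pi')<V(\Pi)\}$. By (2), $|\mathcal S|\le m$. If $\mathcal S$ is nonempty, it contains all minimizers of $V$, and Lemma 2 finishes the proof.

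Suppose that $\mathcal S$ is empty, so that $\Pi$ minimizes $V$. The minimizers form a product $\mathcal T=\prod_\alpha T_\alpha$, where $T_\alpha$ is the set of bins that give $\alpha$ its lowest score. Letting $\tau\to\infty$ shows that $\Lambda(\Pi)\ge1/|\mathcal T|$. It suffices to show that $|\mathcal T|>1$ implies $|\mathcal T|\le2m$.

We claim that some value $\beta$ has $|T_\beta|\ge2$ and is such that $\mathbf p^\beta$ is not the centroid of two bins of $\Pi$. This is immediate when the centroids are distinct. Otherwise two bins $\ell,j$ share a centroid $\mathbf p$, and by assumption the $\mathbf p^\alpha$ are distinct. One of the two bins then contains a value $\beta$ with $\mathbf p^\beta\ne\mathbf p$. By (i), both $\ell$ and $j$ belong to $T_\beta$. If a bin $h$ had centroid $\mathbf p^\beta$, then (ii) would give

$$\mathbf v^h\cdot\mathbf p^\beta=i(\mathbf p^\beta)<\mathbf v^\ell\cdot\mathbf p^\beta,$$

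contradicting $\ell\in T_\beta$. This proves the claim.

Every $\Pi'\in\mathcal T$ satisfies $F(\Pi')\le V(\Pi')=F(\Pi)$. By (ii), equality requires each nonempty bin of $\Pi'$ to have the same centroid as the corresponding bin of $\Pi$.

Suppose equality held for two members of $\mathcal T$ that differ only at $\beta$, placing it in bins $h$ and $h'$. Removing $\beta$ from bin $h$ would either empty that bin or leave its centroid unchanged. Hence bin $h$ of $\Pi$ would have centroid $\mathbf p^\beta$. The same would hold for $h'$, contrary to the choice of $\beta$.

So in each group of $|T_\beta|\ge2$ members of $\mathcal T$ that agree away from $\beta$, at most one fails to be strictly better than $\Pi$. Therefore $m\ge|\mathcal T|/2$. □

**Remark.** Theorem 1 contains the theorem of Coppersmith et al. As they observe, under their hypotheses an optimal partition cannot have two bins with equal centroids: one could merge these at no cost and then split a bin at a profit. Theorem 1 therefore applies with $m=0$. It gives $\Lambda(\Pi)=1$, which is (1).

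## 3. Counting and sampling good partitions

Condition (1) is useful because few partitions satisfy it. The corresponding fact about likelihoods is that they are all dominated by a polynomial multiple of one distribution. Throughout this section $k$ and $L$ are fixed, and $D=k(L-1)$.

**Lemma 3.** *In time polynomial in $n$ one can construct a distribution $Q$ on partitions, which is the uniform mixture of $R=O((n^2\log n)^D)$ product distributions, such that*

$$\Lambda(\Pi)\le e^3R\,Q(\Pi)\qquad\text{for every }\Pi.$$

**Proof:** Subtracting $\mathbf v^L$ from all the vectors does not change $P_V$, so we may regard $V$ as a point of $\mathbb R^D$. Put $T=\lceil\log(nL)\rceil$, and consider the hyperplanes

$$(\mathbf v^j-\mathbf v^\ell)\cdot\mathbf n^\alpha=h/n,\qquad \alpha\in A,\quad j\ne\ell,\quad h\in\mathbb Z,\quad |h|\le nT.$$

There are $O(n^2\log n)$ of them. Let $R$ be the number of open cells that they determine. A representative of each cell can be found in polynomial time (Edelsbrunner et al., 1986).

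Let $V$ lie in the cell represented by $V'$. Fix $\alpha$ and $\ell$, and let $p$ and $p'$ be the probabilities that $\alpha$ chooses $\ell$ under $P_V$ and $P_{V'}$. Then $1/p=\sum_je^{-d_j}$, where $d_j=(\mathbf v^j-\mathbf v^\ell)\cdot\mathbf n^\alpha$. Define $d_j'$ similarly.

If some $d_j<-T$, then $p\le1/(nL)$. Otherwise each $j$ satisfies $d'_j\ge d_j-1/n$ or $d'_j>T$, and so

$$\frac1{p'}\le\frac{e^{1/n}}p+\frac1n\le\frac{e^{2/n}}p.$$

In both cases $p\le e^{3/n}\tilde p$, where

$$\tilde p=\frac{p'+1/(nL)}{1+1/n}.$$

For each $\alpha$ the numbers $\tilde p$ sum to one. They therefore define a product distribution $\tilde P_{V'}$, and $P_V\le e^3\tilde P_{V'}$.

Let $Q$ be the average of these $R$ distributions. Then $P_V\le e^3RQ$ for $V$ in any open cell, and by continuity for all $V$. □

**Theorem 2.** *Fix $k$ and $L$, and put $B=4e^3nLR$, which is polynomial in $n$. Let $i$ be any concave measure. Let $w$ be a nonnegative nonincreasing function, evaluable in one operation, and suppose that*

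$$Z=\sum_\Pi w(F(\Pi))>0.$$

*Then the distribution $\mu(\Pi)=w(F(\Pi))/Z$ satisfies $\mu\le BQ$. Consequently, for $0<\varepsilon<1$:*

(i) *$\lceil4B/\varepsilon^2\rceil$ draws from $Q$ suffice to estimate $Z$ within relative error $\varepsilon$, with probability at least $3/4$;*

(ii) *$\lceil B\log(1/\varepsilon)\rceil$ draws suffice to sample within total variation distance $\varepsilon$ of $\mu$.*

*Each draw is generated and processed in time polynomial in $n$.*

**Proof:** Fix $\Pi$ and let $\mathcal S=\{\Pi':F(\Pi')\le F(\Pi)\}$. Since $w$ is nonincreasing, $\mu(\Pi)\le1/|\mathcal S|$. For the list $V$ of Lemma 1, the set $\mathcal S$ contains every partition with score at most $V(\Pi)$. Lemmas 2 and 3 give

$$\mu(\Pi)\le4nL\,\Lambda(\Pi)\le B\,Q(\Pi).$$

Put $Y(\Pi)=w(F(\Pi))/Q(\Pi)$, which is computable in polynomial time. Under $Q$ it has mean $Z$ and lies in $[0,BZ]$, so its variance is at most $BZ^2$. Averaging and Chebyshev's inequality prove (i).

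For (ii), use the independence Metropolis chain, with its standard analysis (Mengersen and Tweedie, 1996). From $\Pi$, propose $\Pi'$ from $Q$ and accept with probability $\min\{1,Y(\Pi')/Y(\Pi)\}$, always accepting if $Y(\Pi)=0$. The distribution $\mu$ is stationary. From any state, the probability of moving to $\Pi'$ is at least $\mu(\Pi')/B$. The distance from $\mu$ after $s$ steps is therefore at most $(1-1/B)^s$. □

Taking $w$ to be the indicator of $(-\infty,t]$ counts and samples the partitions of impurity at most $t$, whenever there are any. This works even when they are exponentially numerous and also form an exponentially small fraction of all partitions. Taking $w(x)=e^{-\beta x}$ gives a randomized split for any $\beta\ge0$. The same $Q$ serves every measure, threshold and $\beta$.

**Remark.** Lemma 3 gives $\sum_\Pi\Lambda(\Pi)\le e^3R$. Among the $m$ best partitions, one therefore has likelihood at most $e^3R/m$. For fixed $k$ and $L$, the bound of Theorem 1 is thus sharp up to a factor polynomial in $n$, over the whole range of $m$.

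## 4. Other conditions and the case of two classes

Chou (1991) and Burshtein et al. (1992) gave geometric conditions for optimal splits before (1). Barnes et al. (1992) gave related conditions for general vector partitions. Hwang et al. (1999) obtained a polynomial search for fixed $k$ and $L$, and Onn and Schulman (2001) reduced its cost to $O(n^{k(L-1)-1})$. All of these results concern optimal partitions or vertices of the associated polytope. Theorem 1 also covers partitions lying deep inside that polytope.

For integer frequencies with total $N$, one can count partitions exactly by tabulating up to $(N+1)^D$ combinations of bin frequencies. Theorem 2 allows a small error and removes the dependence on $N$.

The use of one distribution to dominate a family of likelihoods goes back to Shtarkov (1987), and Lemma 3 is a covering argument of that kind. Eldan (2018) and Austin (2019) approximate Gibbs measures of low complexity by mixtures of product distributions. Koehler et al. (2022) sample approximately low-rank Ising models, in a time that depends on the size of the interactions. Here Lemma 2 uses only concavity, which is why we can allow arbitrary scales and sharp thresholds.

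When $L$ is part of the input, three classes already make exact search difficult. The Gini problem is then a weighted form of planar $L$-means clustering, which is NP-hard (Mahajan et al., 2012). An $n^{o(L)}$ algorithm for planar $L$-means appears in *Exact Euclidean k-Means* (2026).

With two classes the points $\mathbf p^\alpha$ lie on a line. From now on we assume only this collinearity, and we number the values $1,\dots,n$ in order along the line.

Some optimal partition consists of $L$ nonempty intervals. To see this, apply Lemma 1 to an optimal partition, and send each value to the first bin that gives it the lowest score. By (2) the result is optimal. Its bins are intervals, and we can split them until there are $L$.

The problem is thus to find a cheapest path $0=x_0<x_1<\dots<x_L=n$, in which a link $(a,b)$ costs

$$c(a,b)=I(\mathbf n^{a+1}+\dots+\mathbf n^b).$$

These costs satisfy the familiar *Monge inequality*

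$$c(a,b)+c(a',b')\le c(a,b')+c(a',b),\qquad a\le a'<b\le b'. \tag{3}$$

To verify it, let $\mathbf u,\mathbf u',\mathbf s,\mathbf y$ be the frequencies of the four intervals, in the order written. We have $\mathbf s+\mathbf y=\mathbf u+\mathbf u'$, and the centroids of $\mathbf s$ and $\mathbf y$ lie between those of $\mathbf u$ and $\mathbf u'$. If the latter two coincide, (3) is an equality. Otherwise

$$\mathbf y=\theta\mathbf u+\theta'\mathbf u',\qquad \mathbf s=(1-\theta)\mathbf u+(1-\theta')\mathbf u'$$

with $\theta,\theta'\in[0,1]$, and superadditivity gives (3).

For $L=2$ a single scan finds the optimum (Breiman et al., 1984). For general $L$, the best earlier bounds known to us are listed below, together with ours. They exclude sorting and do not depend on the size of the numbers.

| Source | Operations |
|---|---|
| Matrix searching (Aggarwal et al., 1987; Wu, 1991) | $O(nL)$ |
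| Aggarwal et al. (1994) | $O(n\sqrt{L\log n}+n\log n)$ |
| Schieber (1998), for $L=\Omega(\log n)$ | $n\,2^{O(\sqrt{\log L\log\log n})}$ |
| Theorem 4, deterministic | $O(n\log L)$ |
| Theorem 4, expected | $O(n\log\log(L+2))$ |

For integer link costs of magnitude at most $U$, bisection on a price per link takes $O(n\log U)$ operations (Aggarwal et al., 1994). That bound does not cover general real costs such as entropy.

## 5. A new exact search for two classes

We also search for a price per link. Instead of bisecting numerically, we obtain trial prices by solving short pieces of the problem. This section uses only (3).

For an interval of nodes $J=[a,b]$, write $|J|=b-a$. Let $f_J(\ell)$ be the least cost of an $\ell$-link path from $a$ to $b$. The *gains* of $J$ are the numbers

$$g_J(\ell)=f_J(\ell)-f_J(\ell+1),\qquad 1\le\ell<|J|,$$

counted with multiplicity. Let $G_J(\lambda)$ be the number of gains greater than $\lambda$, and $G_J^+(\lambda)$ the number at least $\lambda$.

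The following exchange argument is standard; see Aggarwal et al. (1994).

**Lemma 4.** *Let $x_0,\dots,x_p$ and $y_0,\dots,y_q$ be paths with $x_0=y_0$ and $y_q\le x_p$, and let $1\le d\le q-p$. Then there are a path from $x_0$ to $x_p$ with $p+d$ links and a path from $y_0$ to $y_q$ with $q-d$ links, whose total cost is at most that of the original two.*

**Proof:** Let $j\ge1$ be the first index with $y_{j+d}\le x_j$. It exists, since $j=p$ qualifies. Then

$$x_{j-1}<y_{j+d-1}<y_{j+d}\le x_j.$$

Take the paths $y_0,\dots,y_{j+d-1},x_j,\dots,x_p$ and $x_0,\dots,x_{j-1},y_{j+d},\dots,y_q$, and apply (3). □

With $p=\ell-1$, $q=\ell+1$ and $d=1$, the lemma shows that the gains of $J$ are nonincreasing.

Call a path *$\lambda$-optimal* if it minimizes its cost plus $\lambda$ times its number of links. The fewest links in such a path across $J$ is $\nu_J=1+G_J(\lambda)$, and the most is $1+G_J^+(\lambda)$.

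We now show that the gains of an interval interlace with those of its pieces.

**Theorem 3.** *Assume (3), and cut $J$ into consecutive blocks $J_1,\dots,J_t$, with adjacent blocks sharing an endpoint. Then for every $\lambda$,*

$$0\le G_J(\lambda)-\sum_{h=1}^tG_{J_h}(\lambda)\le2(t-1). \tag{4}$$

*Hence, in any interval of real numbers, the number of gains of $J$ and the total number of gains of the blocks differ by at most $2(t-1)$.*

**Proof:** Fix $\lambda$. First let $J'\subset J$ have the same left endpoint as $J$. We claim that $\nu_{J'}\le\nu_J$. If not, apply Lemma 4 to $\lambda$-optimal paths with fewest links across $J$ and $J'$, taking $d=\nu_{J'}-\nu_J$. The total number of links is unchanged and the total cost does not increase, so both new paths are $\lambda$-optimal. One of them crosses $J'$ with fewer than $\nu_{J'}$ links, a contradiction. By reflection, the claim also holds for a common right endpoint.

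Now let $t=2$, with the cut at node $z$. Take a $\lambda$-optimal path across $J$ with fewest links. Each of its subpaths is $\lambda$-optimal, with fewest links, between its own endpoints.

If the path visits $z$, then $\nu_J=\nu_{J_1}+\nu_{J_2}$. Otherwise one link passes over $z$, with $r$ links before it and $s$ after it. The claim gives

$$r\le\nu_{J_1}\le r+1,\qquad s\le\nu_{J_2}\le s+1,$$

while $\nu_J=r+s+1$. In both cases $|\nu_J-\nu_{J_1}-\nu_{J_2}|\le1$, which is (4) for $t=2$.

Induction gives (4) for all $t$. Taking left limits gives the same inequality for $G^+$. The last assertion follows by subtraction. □

The search uses three known operations.

*Probing.* For costs satisfying (3), a cheapest path with an unrestricted number of links can be found in linear time (Wilber, 1988). Adding $\lambda$ to every link preserves (3). Perturbing $\lambda$ symbolically in each direction, we obtain the $\lambda$-optimal paths with fewest and with most links in $O(|J|)$ operations. This gives $G_J(\lambda)$ and $G_J^+(\lambda)$. At $\lambda=+\infty$ we use the one-link path, and at $\lambda=-\infty$ the path through all nodes.

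*Testing.* One probe compares $\lambda$ with an unknown gain $g_J(\ell)$. The gain is larger exactly when $G_J(\lambda)\ge\ell$, and smaller exactly when $G_J^+(\lambda)<\ell$.

*Listing.* A *window* is an open interval of prices. If it contains $w$ gains of $J$, they can be listed in $O((w+1)|J|)$ operations by the method of Eisner and Severance (1976), as follows. Probes at its ends give indices $p\le q$ and the costs $f_J(p),f_J(q)$, where the required gains are $g_J(p),\dots,g_J(q-1)$. If $p<q$, probe at their mean,

$$\lambda=\frac{f_J(p)-f_J(q)}{q-p}.$$

We obtain $\nu_J<q$. If $\nu_J\le p$, all the required gains equal $\lambda$. Otherwise we have found $f_J(\nu_J)$ with $p<\nu_J<q$, and we continue on both sides. This takes $O(w+1)$ probes.

**Lemma 5.** *Given $\ell$ and a window containing exactly $w$ gains of $J$, among them $g_J(\ell)$, one can find $g_J(\ell)$ in $O(|J|\log(w+1))$ operations.*

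**Proof:** If $w<24$, list the gains. Otherwise cut $J$ into $t=\lfloor w/12\rfloor$ blocks of nearly equal length. By Theorem 3, the blocks have between $w-2t>0$ and $w+2t$ gains in the window. List all of these, at a total cost of

$$O\Big(\frac{|J|}{t}\,(w+3t)\Big)=O(|J|).$$

Find a median of the list in linear time, and test it against $g_J(\ell)$. If they are equal, stop. Otherwise keep the open part of the window on the correct side of the median.

That part contains at most $(w+2t)/2$ block gains. By Theorem 3 it contains at most $w/2+3t\le3w/4$ gains of $J$. Thus $O(\log(w+1))$ rounds suffice, and each costs $O(|J|)$. □

**Theorem 4.** *For any real costs satisfying (3), a cheapest $L$-link path from $0$ to $n$ can be found deterministically in $O(n\log L)$ operations. A randomized algorithm that is always correct finds one in an expected $O(n\log\log(L+2))$ operations.*

*In particular, if the class probability vectors are collinear, an optimal $L$-way partition for any concave impurity measure can be found in $O(n\log n)$ operations, including sorting.*

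**Proof:** Put $J=[0,n]$. It suffices to find $\lambda^*=g_J(L-1)$. A probe at this price gives optimal paths with at most $L-1$ links and with at least $L$ links. Lemma 4 turns them into two $\lambda^*$-optimal paths, one of which has exactly $L$ links. That one is a cheapest $L$-link path.

*The first window.* If $L\ge\sqrt n$, use the whole real line, which contains fewer than $L^2$ gains.

Otherwise cut $J$ into $L$ blocks of nearly equal length. Matrix searching computes each successive layer of the usual dynamic program in linear time (Aggarwal et al., 1987; Wu, 1991). Each block can therefore produce its gains in nonincreasing order, at a cost of $O(n/L)$ each. The blocks have $n-L\ge L-1$ gains in all. Merge their sequences as far as the $(L-1)$st largest term, $\gamma$. This takes $O(n+L^2)=O(n)$ operations.

Theorem 3 gives $G_J^+(\gamma)\ge L-1$ and $G_J(\gamma)\le3L$. Thus either $\lambda^*=\gamma$, which a test detects, or the window $(\gamma,\infty)$ contains $\lambda^*$ and at most $3L$ gains.

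In both cases Lemma 5 gives the deterministic bound.

*Random sampling.* We shrink the window faster by the selection idea of Floyd and Rivest (1975). Let the current window be $(\lambda^-,\lambda^+)$, containing $w$ gains of $J$. Then $\lambda^*$ is the $\rho$th largest of them, where $\rho=L-1-G_J^+(\lambda^+)$. When $w$ is below a sufficiently large constant, finish by Lemma 5.

Otherwise cut $J$ into $t=\lceil w^{3/4}\rceil$ blocks of nearly equal length. Probe each block at both ends of the window. In $O(n)$ operations this identifies the indices of the block gains inside the window. Their number $w'$ satisfies $|w'-w|\le2t$.

Choose $s=\lceil\sqrt w\rceil$ of these $w'$ gains independently and uniformly, and compute each by applying Lemma 5 in its block. The cost is $O(s(n/t)\log w)=O(n)$. Sort the sample as $z_1\ge\dots\ge z_s$, and put $z_0=\lambda^+$ and $z_{s+1}=\lambda^-$.

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) says that an empirical distribution function of $s$ independent draws has uniform error above $\eta$ with probability at most $2e^{-2s\eta^2}$. Take $\eta=s^{-1/2}$ and combine this with Theorem 3. With probability at least $1/2$, every subinterval $E$ of the window satisfies

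$$\Big|\#\{\text{gains of }J\text{ in }E\}-\frac{w'}s\,\#\{\text{sample points in }E\}\Big|\le\Delta, \tag{5}$$

where $\Delta=2t+2w'/\sqrt s=O(w^{3/4})$. Set

$$a=\max\Big\{0,\Big\lceil\frac{(\rho-\Delta)s}{w'}\Big\rceil-1\Big\},\qquad
b=\min\Big\{s+1,\Big\lceil\frac{(\rho+\Delta)s}{w'}\Big\rceil\Big\}.$$

Here $a\le s$, because $\rho\le w\le w'+\Delta$. Test $z_a$ and $z_b$. Stop if either equals $\lambda^*$, and otherwise shrink the window according to the results. The window remains valid whatever sample was drawn.

Suppose that (5) holds. If $a\ge1$, fewer than $\rho$ gains lie in $(z_a,\lambda^+)$. If $b\le s$, at least $\rho$ gains lie in $[z_b,\lambda^+)$. Hence $z_b\le\lambda^*\le z_a$. Unless we have stopped, the new window is $(z_b,z_a)$, and the number of gains in it is at most

$$\frac{w'}s(b-a-1)+\Delta\le3\Delta+\frac{w'}s\le w^{7/8}.$$

Each round costs $O(n)$ and achieves this reduction with probability at least $1/2$. Initially $w=O(L^2)$, so the expected number of rounds is $O(\log\log(L+2))$.

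Finally, after sorting the values and forming cumulative frequencies, each $c(a,b)$ takes one vector subtraction and one evaluation of $I$. (Collinear data can be held in two coordinates.) This proves the last assertion. □

**Remark.** With $L$ part of the input, the bound $O(n\log n)$ is optimal for algebraic computation trees. Take two classes, the Gini index and $L=n-1$. The optimum equals $\sum_\alpha I(\mathbf n^\alpha)$ exactly when two of the $\mathbf p^\alpha$ coincide. Deciding this requires $\Omega(n\log n)$ operations (Ben-Or, 1983).

## 6. Examples

The first example shows that both bounds in (4) are attained. Six values have 20 examples each, of which $0,2,7,8,13,17$ belong to the first of two classes. The Gini gains, to three decimal places, are as follows.

| Values | Gains |
|---|---|
| All six | 15.408, 4.225, 0.800, 0.200, 0.050 |
| First three | 2.400, 0.200 |
| Last three | 3.267, 0.800 |

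At $\lambda=4$, the whole attribute has two gains above the price and the halves have none. At $\lambda=1$, both counts are two.

The second example shows why Theorem 1 needs an assumption about coincident points. Take $L=3$ and the Gini index. Let there be $2r$ values with frequencies $(100,0)$, and two further values with frequencies $(0,100)$ and $(1,99)$. Put the last two in one bin, and divide the others equally between the remaining bins.

Only six labelled partitions are better, namely those that separate the three distinct points. Yet $\Lambda(\Pi)\le4^{-r}$, because identical values choose their bins with identical probabilities. Combining values with equal class probability vectors removes this difficulty.

## 7. Conclusions

The description of an optimal split by $L$ vectors is the extreme case of a relation between the rank of a partition and its likelihood. For fixed numbers of classes and branches, this relation extends polynomial-time search to approximate counting and sampling, for every concave measure and independently of the size of the frequencies.

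For two classes, interlacing of the gains makes an optimal split into any number of branches as cheap, up to a constant factor, as sorting the values. This exact search requires collinearity. We have not reduced the cost of finding the optimum for general data with three or more classes.
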